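# The Communication Complexity of Decentralized Compositional Minimax Optimization with a Common Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao's study of decentralized compositional minimax optimization exchanges the maximum over the dual variable with the average over workers. The exchange is valid exactly when all workers have the same best response. We ask how much communication this property saves.

For nonconvex-strongly-concave problems with condition number $\kappa$, the best known methods use $\tilde O(\sqrt\kappa/\epsilon^2)$ rounds. We show that, with a common best response, the optimal number is $\tilde\Theta(\kappa^{1/3}/\epsilon^2)$. It falls to $\tilde\Theta(\kappa^{1/4}/\epsilon^2)$ if the best response is affine. More generally, when the best responses differ by $\theta$-Lipschitz maps, finding a stationary point of the averaged primal function takes $\tilde\Theta((\kappa^{1/3}+\sqrt\theta)/\epsilon^2)$ rounds. The lower bounds hold for zero-respecting algorithms with unlimited local computation, and match the upper bounds within one factor of $\log\kappa$. The main algorithmic tool is an accelerated method in which the costs of Euclidean and relative smoothness add.

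## 1 Introduction

The object of this paper is the decentralized compositional minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\frac1K\sum_{k=1}^K F_k(x,y),\qquad F_k(x,y)=f_k(g_k(x),y).\tag{1.1}$$

Worker $k$ holds the inner-level function $g_k$ and the outer-level function $f_k$, which is strongly concave in $y$. Write $\Phi_k(x)=\max_yF_k(x,y)$, and call the maximizer $y_k^*(x)$ the worker's *best response*.

Gao [1] states convergence guarantees for $\Phi=\frac1K\sum_k\Phi_k$ and treats it as the primal function of (1.1). This amounts to the identity

$$\max_y\frac1K\sum_kF_k(x,y)=\frac1K\sum_k\max_yF_k(x,y)\quad\text{for all }x.\tag{1.2}$$

The identity can fail. For $F_{1,2}=\pm xy-y^2/2$, its two sides are $0$ and $x^2/2$. Since maximizers are unique, it holds if and only if $y_1^*=\dots=y_K^*$.

As an assumption, however, (1.2) describes a natural kind of heterogeneity. Consider dual embeddings of conditional expectations [2] under covariate shift:

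$$F_k(x,y)=a_k(x)+\sum_s\pi_{k,s}\big(y_s\,g^{(s)}(x)-\psi(y_s)\big).\tag{1.3}$$

Here $g^{(s)}$ is a conditional mean given the context $s$, and $\pi_{k,s}>0$ is the weight of that context on worker $k$. The best response depends on neither $\pi_k$ nor $a_k$. Likewise, in AUROC maximization [3] the best response is the difference between the two class-conditional mean scores, so it is unaffected by label shift.

Under (1.2), every worker can solve the dual problem alone. One might expect $\kappa$ to disappear from the communication cost. On the other hand, the Hessians of the $\Phi_k$ can still differ by order $\kappa$, so one might expect no gain. *How many rounds of communication are needed when maximization commutes with averaging?*

### 1.1 Our Contributions

Round counts in this list omit the factor $L\Delta/\epsilon^2$ and the network diameter.

- We give an algorithm that needs $O(\kappa^{1/3}\log\kappa)$ rounds under (1.2). It communicates neither dual variables nor inner-level functions, and it tolerates biased stochastic compositional gradients.
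- We prove an $\Omega(\kappa^{1/3})$ lower bound. For affine best responses, the answer is $\tilde\Theta(\kappa^{1/4})$. Thus quadratic couplings are not the worst case.
- For $\Phi$ without (1.2), we obtain the full interpolation $\tilde\Theta(\kappa^{1/3}+\sqrt\theta)$, where $\theta\in[0,2\kappa]$ measures how fast the best responses drift apart. The exponent $1/3$ survives up to $\theta=\kappa^{2/3}$.
- We prove the rate $O(\beta/T^2+r/T)$ for convex functions that are smooth relative to $rh+\frac\beta2\|\cdot\|^2$, where $h$ is any differentiable convex function. No splitting of the objective is needed.

## 2 Related Work

### 2.1 Decentralized Minimax Problems

For (1.1), Gao [1] states a bound of $O(\kappa^5/((1-\lambda)K\epsilon^4))$ rounds with constant batch size, where $1-\lambda$ is the spectral gap. Without composition, DREAM [4] uses $\tilde O(\kappa^2/(\sqrt{1-\lambda}\,\epsilon^2))$ rounds.

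On one machine, the deterministic gradient complexity is $\tilde\Theta(\sqrt\kappa/\epsilon^2)$ [5, 6]. Recent work refines this result [7] and studies finite sums with exact proximal oracles [8]. Running an optimal single-machine method on aggregated gradients gives $\tilde O(\sqrt\kappa/\epsilon^2)$ rounds. This is the best earlier bound we know for our setting. None of these results obtains a saving from (1.2).

### 2.2 Similarity and Relative Smoothness

DANE [9] and SPAG [10] use a local loss as a preconditioner. Optimal rates are known when local Hessians are close in norm [11], but (1.2) does not imply such closeness.

Relative smoothness [12] gives the rate $O(1/T)$, which cannot be accelerated in general [13], even for the entropy [14]. Accelerated Bregman methods [10, 15, 16] depend on further properties of the reference function. Additive rates are known when the problem comes split into parts with separate oracles [17]. We have no such splitting.

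Our method combines Nesterov's acceleration [18] with a form of Hessian-driven damping [19]. Proximal steps on a random worker appear in [20]. Our lower bound distributes the links of a chain between distant workers, as in [21, 22], and its nonconvex potential is modeled on [23]. Its new ingredient is a mirrored, clipped link that equalizes the best responses without revealing the chain.

## 3 Problem Setup

**Assumption 1.** Each $F_k$ has an $L$-Lipschitz gradient and is $\mu$-strongly concave in $y$. Moreover, $\Phi(0)-\inf\Phi\le\Delta$.

The smoothness and gradient bounds on $f_k$ and $g_k$ in [1] give $L=O(L_f(1+C_g)^2+C_fL_g)$. We do not otherwise require bounded gradients.

Put $\kappa=L/\mu$. It is standard [24, Lemma 4.3] that $y_k^*$ is $\kappa$-Lipschitz, that $\nabla\Phi_k(x)=\nabla_xF_k(x,y_k^*(x))$, and that $\Phi_k$ is $L(\kappa+1)$-smooth.

**Assumption 2.** For all $j,k$, the map $y_j^*-y_k^*$ is $\theta$-Lipschitz, where $0\le\theta\le2\kappa$.

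This always holds with $\theta=2\kappa$. Under (1.2), it holds with $\theta=0$.

**Assumption 3.** The communication graph is connected and has diameter $d_G$. In one round, neighbors exchange messages.

For a mixing matrix as in [1], the usual Chebyshev argument gives $d_G=O(\log K/\sqrt{1-\lambda})$.

The goal is a point $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, where $\epsilon^2\le L\Delta$. Under (1.2), this is the usual criterion for (1.1), and each worker can then find the dual solution locally. Without (1.2), $\Phi$ is the primal function of the problem with one dual variable per worker.

We count rounds and leave local computation free. Gradients are exact except in Corollary 2, which uses the following assumption.

**Assumption 4.** From $O(b)$ fresh samples, worker $k$ can estimate $\nabla F_k(x,y)$ with mean squared error at most $\sigma^2/b$. The estimate may be biased.

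This holds in the stochastic model of [1] when its bounds on $f_k$ hold at all inner values. It suffices to use independent minibatches for $g_k$, $\nabla g_k$ and $\nabla f_k$.

For a differentiable convex function $h$, write

$$D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle,\qquad \operatorname{prox}_h(v)=\arg\min_u\big\{h(u)+\tfrac12\|u-v\|^2\big\}.$$

Let $h_k=\Phi_k+L\|\cdot\|^2$ and $D_k=D_{h_k}$.

Both of our algorithms have the same outer loop. Set $z_0=0$ and $S=\lceil72L\Delta/\epsilon^2\rceil$. Stage $i$ computes $z_{i+1}$ by approximately minimizing

$$P(x)=\Phi(x)+L\|x-z_i\|^2.\tag{3.1}$$

The output is uniform on $\{z_1,\dots,z_S\}$. A worker obtains $\nabla P(x)$ in $2d_G$ rounds by broadcasting $x$ and summing local gradients along a shortest-path tree. Each message is one vector in $\mathbb R^{d_1}$.

## 4 Preconditioning-based Algorithm

### 4.1 Algorithmic Design

Suppose first that $y_k^*(x)=Y_kx+b_k$. The function $\Phi_k$ can have large curvature only in directions along which its best response moves quickly. Worker 1 can therefore build a preconditioner from $Y_1$.

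> **Algorithm 1.** Let $M=I+Y_1^\top Y_1/(\kappa+\theta^2)$. In stage $i$, worker 1 runs Nesterov's method on (3.1) in the norm $\|\cdot\|_M$. It starts at $z_i$, takes $O((\kappa^{1/4}+\sqrt\theta)\log 2\kappa)$ steps, and returns $z_{i+1}$.

### 4.2 Theoretical Analysis

All proofs are in the appendix.

**Theorem 1.** *Under Assumptions 1–3, if the best responses are affine, Algorithm 1 achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ with round complexity*

$$O\Big(d_G\,(\kappa^{1/4}+\sqrt\theta)\log(2\kappa)\,\frac{L\Delta}{\epsilon^2}\Big).$$

### 4.3 Discussion

For nonlinear best responses, the directions of large curvature change with $x$. Lemma 1 shows that one comparison survives: for every $k$ and every $r>0$,

$$D_P(u,x)\le rD_k(u,x)+\frac\beta2\|u-x\|^2,\qquad\beta=L\Big(3+\theta+\frac\kappa r\Big).\tag{4.1}$$

The standard guarantees gain nothing from (4.1), even with two workers. Bregman gradient descent gives about $r+\beta/L$ steps per stage. Placing it inside an accelerated proximal point method gives about $\sqrt{r\beta/L}$. Both are at least $\sqrt\kappa$ for every $r$.

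The next method needs only about $r+\sqrt{\beta/L}$ steps, which leads to the choice $r=\kappa^{1/3}$.

## 5 Damping-based Algorithm

### 5.1 Algorithmic Design: Damping the Momentum with a Local Loss

We keep Euclidean momentum, but follow each averaging step with a proximal step on a convex function $h$. This removes momentum where $h$ is strongly curved.

Given $x_0,r,\beta,T$, set

$$a_t=\frac t{2\beta},\quad\tau_t=\frac2{t+1},\quad c=ra_T,\quad w_0=x_0,\quad s_0=x_0+c\nabla h(x_0).$$

For $t=1,\dots,T$, compute

$$\begin{aligned}
x_t&=\operatorname{prox}_{\tau_tch}\big((1-\tau_t)w_{t-1}+\tau_ts_{t-1}\big),\\
s_t&=s_{t-1}-a_t\nabla P(x_t),\\
w_t&=\operatorname{prox}_{\tau_tch}\big((1-\tau_t)w_{t-1}+\tau_ts_t\big).
\end{aligned}\tag{5.1}$$

This *epoch* returns $x_{\hat t}$, where $\hat t$ is drawn independently with probability proportional to $a_t$.

A fixed worker may be much more curved than the average. We therefore draw a new leader for every epoch, using a shared random seed.

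> **Algorithm 2.** Set $r=\kappa^{1/3}$, take $\beta$ from (4.1), and let $T=\lceil6\sqrt{\beta/L}\rceil$ and $J=\lceil\log_2(4(\kappa+3)^3)\rceil$. In stage $i$:
>
> 1. Set $x\leftarrow z_i$.
> 2. Repeat $J$ times: draw a uniform worker $k$, let it run an epoch on (3.1) from $x$ with $h=h_k$, and replace $x$ by the result.
> 3. Set $z_{i+1}\leftarrow x$.

Only $\nabla P(x_t)$ requires communication. The result of an epoch has already been broadcast, so changing the leader is free.

### 5.2 Theoretical Analysis

**Theorem 2.** *Let $P$ and $h$ be differentiable and convex on $\mathbb R^d$, and let $x^*$ minimize $P$. Suppose that $D_P(u,x)\le rD_h(u,x)+\frac\beta2\|u-x\|^2$ for all $u,x$, with $r\ge0$ and $\beta>0$. Then (5.1) satisfies*

$$P(w_T)-P(x^*)+\mathbb E D_P(x^*,x_{\hat t})\le\frac{2\beta\|x_0-x^*\|^2}{T^2}+\frac{2rD_h(x^*,x_0)}T.$$

**Remark 1.** For $r=0$, this is Nesterov's rate. As $\beta\to0$, it becomes the optimal rate under relative smoothness.

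**Theorem 3.** *Under Assumptions 1–3, Algorithm 2 achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ with round complexity*

$$O\Big(d_G\,(\kappa^{1/3}+\sqrt\theta)\log(2\kappa)\,\frac{L\Delta}{\epsilon^2}\Big).$$

Taking $\theta=0$ answers the upper half of our question.

**Corollary 1.** *Under Assumptions 1 and 3 and identity (1.2), an $\epsilon$-stationary point of (1.1) can be found in $O(d_G\kappa^{1/3}\log(2\kappa)L\Delta/\epsilon^2)$ rounds.*

**Corollary 2.** *Theorem 3 remains true with the stochastic gradients of Assumption 4. Batch size $b=\lceil1+C\kappa^C\sigma^2/\epsilon^2\rceil$ suffices, for an absolute constant $C$.*

**Remark 2.** We do not optimize local computation or sample complexity. In particular, Corollary 2 does not claim linear speedup in samples.

## 6 Lower Bound

We use the *zero-respecting* model with unlimited local computation. Worker $k$ has a set $I_k$ of available primal and dual coordinates, initially empty, and may form any vector supported on it.

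- Local computation enlarges $I_k$ to the smallest superset $I$ such that $\nabla F_k$ maps $\mathbb R^I$ into itself.
- A round adds the sets of the worker's neighbors to $I_k$.

The model permits randomization, local gradient steps, linear combinations and their limits. It therefore includes exact best responses, the proximal steps above, and Algorithm 2.

For $K\ge2$, choose disjoint sets $V_1,V_2$ of $\lceil K/4\rceil$ workers each, and let $R$ be the distance between them.

**Theorem 4.** *There are absolute constants $C,c_0>0$ with the following property. Let $\kappa\ge C$, $L\Delta/\epsilon^2\ge C$ and $\theta\in[0,2\kappa]$. There is a noiseless instance satisfying Assumptions 1–2, with $g_k(x)=x$, on which every point formed by a zero-respecting algorithm in fewer than*

$$c_0\,R\,(\kappa^{1/3}+\sqrt\theta)\,\frac{L\Delta}{\epsilon^2}$$

*rounds has $\|\nabla\Phi\|>\epsilon$. The same holds with affine best responses if $\kappa^{1/3}$ is replaced by $\kappa^{1/4}$. For $\theta=0$, the instances satisfy (1.2).*

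**Remark 3.** On rings, paths, tori of fixed dimension and complete graphs, one can take $R=\Omega(d_G)$. On these graphs, Theorems 1 and 3 are tight up to $\log\kappa$. The instance giving $\kappa^{1/3}$ has the covariate-shift form (1.3), after a rotation of the dual coordinates.

**Remark 4.** The exponents have a common explanation. Forcing $n$ exchanges per $\epsilon^2/L$ of descent uses links of stiffness $n^2$, which gives $\kappa\approx n^2$. To share a best response, workers that do not own a link carry a weak copy of it. We add its mirror image so that the copy reveals nothing, but the pair then resists descent. Quadratic copies can have weight about $n^{-2}$, giving $\kappa\approx n^4$. Copies with clipped forces can have weight about $n^{-1}$, giving $\kappa\approx n^3$.

## 7 Conclusion

When maximization commutes with averaging, the exponent of $\kappa$ in the round complexity falls from $1/2$ to $1/3$, and to $1/4$ for affine best responses. It remains open to remove the logarithm, to extend the lower bound to arbitrary protocols with short messages, and to achieve optimal sample complexity at the same time.

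## Appendix A: Proofs of the Upper Bounds

### A.1 Auxiliary Lemmas

**Lemma 1.** *For all $j,k,x,\delta$,*

$$D_k(x+\delta,x)\ge\frac L2\|\delta\|^2+\frac\mu2\|y_k^*(x+\delta)-y_k^*(x)\|^2,\tag{A.1}$$

$$D_j(x+\delta,x)\le\frac{L(3+\theta)}2\|\delta\|^2+L\|\delta\|\max_{0\le s\le1}\|y_k^*(x+s\delta)-y_k^*(x)\|.\tag{A.2}$$

*Consequently, (4.1) holds.*

*Proof.* Let $y=y_k^*(x)$ and $y'=y_k^*(x+\delta)$. Strong concavity and smoothness give

$$\begin{aligned}
\Phi_k(x+\delta)&\ge F_k(x+\delta,y)+\tfrac\mu2\|y-y'\|^2\\
&\ge\Phi_k(x)+\langle\nabla\Phi_k(x),\delta\rangle-\tfrac L2\|\delta\|^2+\tfrac\mu2\|y-y'\|^2.
\end{aligned}$$

This is (A.1). By the formula for $\nabla\Phi_j$ and Assumption 2,

$$\|\nabla\Phi_j(x+s\delta)-\nabla\Phi_j(x)\|\le L(1+\theta)s\|\delta\|+L\|y_k^*(x+s\delta)-y_k^*(x)\|.$$

Integrating along the segment and adding $L\|\delta\|^2$ gives (A.2).

The function $s\mapsto D_k(x+s\delta,x)$ is convex, nonnegative and zero at $0$, so it is nondecreasing on $[0,1]$. By (A.1), the last term of (A.2) is therefore at most

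$$L\|\delta\|\sqrt{2D_k(x+\delta,x)/\mu}\le rD_k(x+\delta,x)+\frac{L\kappa}{2r}\|\delta\|^2.$$

Average over $j$ and use $D_P=\frac1K\sum_jD_j$. ∎

In particular, $P$ and every $h_k$ are $L$-strongly convex and $L(\kappa+3)$-smooth.

**Lemma 2.** *Suppose that in every stage, conditionally on the past,*

$$\mathbb E\|z_{i+1}-x^*\|^2\le\frac{\|z_i-x^*\|^2}{2(\kappa+3)^2}+e^2,\tag{A.3}$$

*where $x^*$ minimizes (3.1). Then $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2/2+7L^2(\kappa+3)^2e^2$.*

*Proof.* Let $d_i=\|z_i-x^*\|$. We have $\Phi\le P$ and $P(x^*)\le\Phi(z_i)-Ld_i^2/2$. Smoothness of $P$ then gives

$$\mathbb E\Phi(z_{i+1})\le\Phi(z_i)-\tfrac L4d_i^2+\tfrac L2(\kappa+3)e^2.$$

Hence $\frac1S\sum_{i<S}\mathbb Ed_i^2\le4\Delta/(LS)+2(\kappa+3)e^2$. Since $\nabla\Phi(x^*)=2L(z_i-x^*)$, we also have

$$\mathbb E\|\nabla\Phi(z_{i+1})\|^2\le9L^2d_i^2+2L^2(\kappa+3)^2e^2.$$

Average over $i$, and use $S\ge72L\Delta/\epsilon^2$ and $\kappa+3\ge4$. ∎

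### A.2 Proof of Theorem 1

Let $\vartheta=\sqrt{\kappa+\theta^2}$. By Cauchy–Schwarz and (A.1),

$$\|Y_1\delta\|^2\le(\|Y_j\delta\|+\theta\|\delta\|)^2\le\vartheta^2\Big(\frac{\|Y_j\delta\|^2}\kappa+\|\delta\|^2\Big)\le\frac{2\vartheta^2}LD_j(x+\delta,x).$$

Also, $\|\delta\|\|Y_1\delta\|\le\frac\vartheta2\|\delta\|_M^2$. Together with (A.1) and (A.2), these give

$$\frac L4\|\delta\|_M^2\le D_P(x+\delta,x)\le\frac L2(3+\theta+\vartheta)\|\delta\|_M^2.$$

So $P$ has condition number $q=O(\sqrt\kappa+\theta)$ in this norm. After $t$ steps, Nesterov's method multiplies the optimality gap by at most $2\exp(-t/\sqrt q)$ [18]. Therefore

$$\|z_{i+1}-x^*\|^2\le2(\kappa+3)\exp(-t/\sqrt q)\,\|z_i-x^*\|^2.$$

With $t=O(\sqrt q\log2\kappa)$, this gives (A.3) with $e=0$. ∎

### A.3 Proof of Theorem 2

Let $A_t=\sum_{i\le t}a_i=t(t+1)/(4\beta)$. Then

$$\tau_t=a_t/A_t,\qquad A_t/a_t^2\ge\beta,\qquad c/a_t\ge r.$$

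Put $v_t=s_t-c\nabla h(w_t)$ and

$$\mathcal E_t=A_t\big(P(w_t)-P(x^*)\big)+\tfrac12\|v_t-x^*\|^2+cD_h(x^*,w_t).$$

We show that a step from *any* state $(s_{t-1},w_{t-1})$ satisfies

$$\mathcal E_t+a_tD_P(x^*,x_t)\le\mathcal E_{t-1}.\tag{A.4}$$

Write $A,w,v$ for the quantities at time $t-1$, and $A^+,w^+,v^+$ for those at time $t$. Let $a=a_t$, $x=x_t$, $g=\nabla P(x)$ and $v'=s_{t-1}-c\nabla h(x)$. The optimality conditions of the two proximal steps are

$$v'=x+\frac Aa(x-w),\qquad v^+=w^++\frac Aa(w^+-w).\tag{A.5}$$

We use the three-point identity

$$\langle\nabla h(p)-\nabla h(q),p-u\rangle=D_h(u,p)-D_h(u,q)+D_h(p,q).$$

*Function values.* Expand $P(w^+)$, $P(w)$ and $P(x^*)$ around $x$. Using (A.5) and dropping $-AD_P(w,x)$ gives

$$A^+P(w^+)-AP(w)-aP(x^*)\le a\langle g,v^+-x^*\rangle+A^+D_P(w^+,x)-aD_P(x^*,x).\tag{A.6}$$

*The second proximal step.* We have $ag=v'-v^+-c(\nabla h(w^+)-\nabla h(x))$. By (A.5) and the three-point identity with $u=x^*$ and $u=w$,

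$$\begin{aligned}
a\langle g,v^+-x^*\rangle={}&\tfrac12\|v'-x^*\|^2+cD_h(x^*,x)+\tfrac{cA}aD_h(w,x)\\
&-\tfrac12\|v^+-x^*\|^2-cD_h(x^*,w^+)-\tfrac{cA}aD_h(w,w^+)\\
&-\tfrac12\|v^+-v'\|^2-\tfrac{cA^+}aD_h(w^+,x).
\end{aligned}\tag{A.7}$$

*The first proximal step.* We have $v-v'=c(\nabla h(x)-\nabla h(w))$. Again by (A.5),

$$\begin{aligned}
\tfrac12\|v-x^*\|^2-\tfrac12\|v'-x^*\|^2&\ge\langle v-v',v'-x^*\rangle\\
&\ge cD_h(x^*,x)-cD_h(x^*,w)+\tfrac{cA}aD_h(w,x).
\end{aligned}$$

So the first line on the right of (A.7) is at most $\frac12\|v-x^*\|^2+cD_h(x^*,w)$.

Insert this and (A.7) into (A.6). Since $v^+-v'=(A^+/a)(w^+-x)$,

$$\mathcal E_t-\mathcal E_{t-1}+aD_P(x^*,x)\le A^+\Big[D_P(w^+,x)-\frac caD_h(w^+,x)-\frac{A^+}{2a^2}\|w^+-x\|^2\Big]\le0.$$

This proves (A.4). Sum over $t$ and divide by $A_T$. The theorem follows from $v_0=x_0$ and $c/A_T=2r/(T+1)$. ∎

### A.4 Proof of Theorem 3

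The leader $k$ of an epoch is independent of its starting point $x_0$ and of $x^*$. Therefore $\mathbb E_kD_k(x^*,x_0)=D_P(x^*,x_0)$. Also, $\|x_0-x^*\|^2\le2D_P(x^*,x_0)/L$.

Since $\beta/L\ge r^2$, we have $T\ge6r$. By (4.1) and Theorem 2,

$$\mathbb ED_P(x^*,x_{\hat t})\le\Big(\frac{4\beta}{LT^2}+\frac{2r}T\Big)D_P(x^*,x_0)\le\frac12D_P(x^*,x_0).\tag{A.8}$$

After $J$ epochs,

$$\mathbb E\|z_{i+1}-x^*\|^2\le2^{-J}(\kappa+3)\|z_i-x^*\|^2\le\frac{\|z_i-x^*\|^2}{4(\kappa+3)^2}.$$

Lemma 2 applies with $e=0$. The number of rounds is at most $2d_GTJS$, and $T=O(\kappa^{1/3}+\sqrt\theta)$. ∎

### A.5 Proof of Corollary 2

Normalize $L=1$. Write $\Lambda$ for a quantity bounded by $C\kappa^C$, whose value may change between occurrences. Errors below are conditional root mean square errors. Suppose that gradient estimates have error at most $\nu>0$.

*Local problems.* Consider an $m$-strongly convex, $m'$-smooth function whose gradient is available with error $\nu'$. Take one estimate $\hat g$ at the starting point, and then make $\lceil(m'/m)\log(1+\|\hat g\|/\nu')\rceil$ gradient steps of size $1/m'$ with fresh estimates.

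An exact step contracts distances by $1-m/m'$. The initial distance to the minimizer is at most $(\|\hat g\|+\|\zeta\|)/m$, where $\zeta$ is the error in $\hat g$. So the initial distance contributes at most $2\nu'/m$ to the final error, and the later noise at most $\nu'/m$.

Applying this to $-F_k(x,\cdot)$ gives $\nabla\Phi_k(x)$ with error $(3\kappa+1)\nu$. Applying it again gives the proximal points with error $\Lambda\nu$. Proximal maps are nonexpansive and $\nabla P$ is $(\kappa+3)$-Lipschitz. Hence each computed triple $(x_t,s_t,w_t)$ is within $\Lambda\nu$ of the exact step from the preceding computed state. The error in $s_0$ is also at most $\Lambda\nu$.

*Accumulation.* Define

$$G_t=\Big(\mathcal E_t+\sum_{i\le t}a_iD_P(x^*,x_i)\Big)^{1/2}.$$

By (A.4), an exact step does not increase $G_t$.

We claim that $G_t$ is $\Lambda$-Lipschitz in $(x_t,s_t,w_t)$. The square root of a nonnegative $m'$-smooth function is $\sqrt{m'/2}$-Lipschitz. This applies to $P-P(x^*)$. It also applies to

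$$D_h(x^*,w)=h(x^*)+h^*(p)-\langle p,x^*\rangle,$$

a $1$-smooth function of $p=\nabla h(w)$, and likewise to $D_P(x^*,\cdot)$. Since $\nabla h$ and $\nabla P$ are $\Lambda$-Lipschitz, $G_t$ is the Euclidean norm of a $\Lambda$-Lipschitz vector. This proves the claim.

By Minkowski's inequality, the errors of the $T$ steps add. Thus (A.8) becomes

$$\big(\mathbb ED_P(x^*,x_{\hat t})\big)^{1/2}\le\big(\tfrac12D_P(x^*,x_0)\big)^{1/2}+\Lambda\nu.$$

Iterating over $J$ epochs and squaring gives (A.3) with $e=\Lambda\nu$. By Lemma 2, it suffices to take $\nu=\epsilon/\Lambda$ and $b\ge\sigma^2/\nu^2$. ∎

## Appendix B: Proof of Theorem 4

Fix integers $n\ge1$ and $N\ge38n$, and let $\eta=1/640$. Define

$$u(t)=\min\{|t|,(1-t)_+\},\qquad u_i(t)=\begin{cases}(1-t)_+,&i\le n,\\u(t),&i>n,\end{cases}\qquad U(x)=\sum_{i=1}^N\int_{x_i}^\infty u_i(t)\,dt.$$

Then $u_i\ge u\ge0$. The function $U$ is nonnegative and $1$-smooth, and $U(0)\le N/2$.

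### B.1 An Unfinished Chain Has a Large Gradient

**Lemma 3.** *Let $H$ be convex and differentiable, with $H'(t)=n^2t$ for $|t|\le1/n$. Let*

$$\Phi(x)=U(x)+\sum_{i=1}^{N-1}H(x_i-x_{i+1})+Q(x),\qquad\|\nabla Q\|_\infty\le\eta.\tag{B.1}$$

*If $x_i=0$ for all $i>N-18n$, then $\|\nabla\Phi(x)\|>\eta\sqrt n$.*

*Proof.* Suppose that $\|\nabla\Phi(x)\|\le\eta\sqrt n$. Set $x_0=x_1$. For $0\le i<N$, let $t_i=x_i-x_{i+1}$ and $m_i=H'(t_i)/n$. For $|s|<1$, we have $m_i\ge s$ if and only if $t_i\ge s/n$.

For $1\le i<N$,

$$\partial_i\Phi=n(m_i-m_{i-1})-u_i(x_i)+\partial_iQ.$$

Over at most $16n$ indices, the $\partial_i\Phi$ sum to at most $4\eta n$ in absolute value, and the $\partial_iQ$ to at most $16\eta n$. Hence, for $0\le a\le b<N$ with $b-a\le16n$,

$$m_b\ge m_a+\frac1n\sum_{i=a+1}^bu_i(x_i)-\frac1{32}.\tag{B.2}$$

Call $a\in\{0,\dots,N-18n\}$ *active* if $m_a\ge0$ and $m_b\ge1/8$ for some $b\in[a,a+n]$.

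*(i) If $a$ is active, then $\min_ix_i<x_{a+1}-1$.* By (B.2), $m_i\ge-1/32$ for $a<i\le b$, and $m_i\ge3/32$ for $b<i\le b+16n$. Summing the corresponding $t_i$ gives $x_{b+16n+1}\le x_{a+1}+\frac1{32}-\frac32$.

*(ii) If $a\le N-18n$ and $x_{a+1}\le\xi\le x_a$ for some $\xi$ with $u(\xi)\ge1/2$, then $a$ is active.* We have $m_a\ge0$. If $a$ were not active, then $-1/32\le m_i<1/8$ on $[a,a+n]$. Consequently $|x_i-\xi|\le1/8$ and $u_i(x_i)\ge3/8$ for $a<i\le a+n$. Then (B.2) gives $m_{a+n}>1/8$, a contradiction.

There is an active $a$ with $x_{a+1}<1/2$. If all coordinates are below $1/2$, take $a=0$, since (B.2) gives $m_n\ge1/2-1/32$. Otherwise take the last $a$ with $x_a\ge1/2$, and apply (ii) with $\xi=1/2$. By (i), $\min_ix_i<-1/2$.

Now let $a+1$ be an index attaining the minimum. Applying (ii) with $\xi=x_{a+1}$ shows that $a$ is active. This contradicts (i). ∎

### B.2 Three Instances

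Link $i$ joins coordinates $i$ and $i+1$. Workers in $V_1$ own the odd links, and workers in $V_2$ own the even links. Let $\omega_{k,i}=K/\lceil K/4\rceil$ if $k$ owns link $i$, and $\omega_{k,i}=0$ otherwise. Then $\omega_{k,i}\le4$ and $\frac1K\sum_k\omega_{k,i}=1$. Write $t_i=x_i-x_{i+1}$.

**Instance A: a common nonlinear best response.** Let $H(0)=0$, and let $H'(t)$ be $n^2t$ clipped to $[-n,n]$. Let $\psi$ be the convex conjugate of $H(t)+t^2/2$. It is even, $1$-smooth and $(n^2+1)^{-1}$-strongly convex. The function

$$B(t,v)=tv-\psi(v)-t^2/2$$

is $2$-smooth, satisfies $B(-t,-v)=B(t,v)$, and has $\max_vB(t,v)=H(t)$.

With $\rho=\eta/(4n)$ and $y=(p,q)\in\mathbb R^{2(N-1)}$, define

$$F_k=U(x)+\sum_{i<N}\Big[(\omega_{k,i}+\rho)B\Big(x_i-x_{i+1},\frac{p_i-q_i}{\sqrt2}\Big)+\rho B\Big(x_i+x_{i+1},\frac{p_i+q_i}{\sqrt2}\Big)\Big].$$

Each $B$ has its own dual argument, and positive weights do not change its maximizer. So all workers have the same best response.

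The function $\Phi$ has the form (B.1), with

$$Q=\rho\sum_{i<N}\big[H(x_i-x_{i+1})+H(x_i+x_{i+1})\big],\qquad\|\nabla Q\|_\infty\le4\rho n=\eta.$$

The linear map from $(x,y)$ to the arguments of the $B$'s has norm at most $2$. Thus $F_k$ has smoothness at most $1+5\cdot2\cdot4=41$. Its strong concavity is at least $\rho/(n^2+1)\ge1/(5120n^3)$.

**Instance B: drifting affine best responses.** For $y\in\mathbb R^{N-1}$, define

$$F_k=U(x)+\sum_{i<N}\sqrt{\omega_{k,i}}\,t_iy_i-\frac{\|y\|^2}{2n^2}.$$

This is $6$-smooth and $n^{-2}$-strongly concave. The best response has coordinates $n^2\sqrt{\omega_{k,i}}\,t_i$, so differences of best responses are $4n^2$-Lipschitz. The function $\Phi$ has the form (B.1), with $H(t)=n^2t^2/2$ and $Q=0$.

**Instance C: a common affine best response.** For $y\in\mathbb R^N$, write $\tilde t_i=y_i-y_{i+1}$ and define

$$F_k=U(x)+\sum_{i<N}\omega_{k,i}\Big(t_i\tilde t_i-\frac{\tilde t_i^{\,2}}{2n^2}\Big)-\frac12\Big\|x-\frac y{n^2}\Big\|^2.$$

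Every term is maximized at $y=n^2x$, and $\Phi$ is the same as in Instance B. The smoothness is at most $1+32+2=35$, and the strong concavity is at least $n^{-4}$.

In all three instances, $\Phi\ge0$ and $\Phi(0)\le N/2$.

### B.3 Progress Requires Communication

For $n\le m\le N$, let $Z_m$ be the coordinate subspace on which $x_i=0$ for $i>m$ and, in addition:

- in Instance A, $p_i=0$ for $i>m$ and $q_i=0$ for $i\ge m$;
- in Instance B, $y_i=0$ for $i\ge m$;
- in Instance C, $y_i=0$ for $i>m$.

These subspaces increase with $m$, and $Z_N$ is the whole space.

**Lemma 4.** *If $n\le m<N$ and worker $k$ does not own link $m$, then $\nabla F_k(Z_m)\subseteq Z_m$.*

*Proof.* Consider the reflection that negates all coordinates vanishing on $Z_m$. It preserves the terms of links $i<m$, whose arguments are unchanged. It preserves those of links $i>m$, whose arguments all change sign.

In Instance A, it exchanges the two terms of link $m$, which have the same weight $\rho$. In Instances B and C, link $m$ is absent and the remaining squared norm is preserved.

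Thus $F_k-U$ is invariant under the reflection, so its gradient on $Z_m$ lies in $Z_m$. The same holds for $U$, because $u_i(0)=0$ for $i>n$. ∎

Define a worker's *level* as the least $m\ge n$ with $\mathbb R^{I_k}\subseteq Z_m$. Nobody owns consecutive links. By Lemma 4, local computation can raise level $m$ only to $m+1$, and only at an owner of link $m$.

For $m>n$, let $T_m$ be the number of rounds completed when level $m$ first appears. By induction on $t$, every worker of level at least $m$ after $t$ rounds lies within distance $t-T_m$ of the owners of link $m-1$. Level $m+1$ must first arise at an owner of link $m$. Therefore $T_{m+1}\ge T_m+R$.

It follows that a nonzero coordinate $x_i$ with $i>N-18n$ requires at least $R(N-19n)\ge RN/2$ rounds. Until then, Lemma 3 applies. This holds for every realization of the algorithm's randomness.

### B.4 Scaling

Replace $F_k(x,y)$ by $\frac{L\ell^2}{41}F_k(x/\ell,y/\ell)$, where

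$$\ell=\frac{41\epsilon}{L\eta\sqrt n},\qquad N=\Big\lfloor\frac{2\eta^2}{41}\cdot\frac{nL\Delta}{\epsilon^2}\Big\rfloor.$$

For $C$ large enough, $N\ge38n$. The scaled functions are $L$-smooth, the initial gap is at most $\Delta$, and the bound of Lemma 3 becomes $\|\nabla\Phi\|>\epsilon$. Lipschitz constants of best responses and of their differences are unchanged. Each instance therefore requires $\Omega(RnL\Delta/\epsilon^2)$ rounds.

Assumptions 1–2 hold with the respective choices

$$n_A=\Big\lfloor\Big(\frac\kappa{41\cdot5120}\Big)^{1/3}\Big\rfloor,\qquad n_B=\Big\lfloor\sqrt{\frac\theta{82}}\Big\rfloor,\qquad n_C=\Big\lfloor\Big(\frac\kappa{41}\Big)^{1/4}\Big\rfloor.$$

For Instance B, this uses $\theta\le2\kappa$. That instance is needed only when $\theta\ge82$, since otherwise $\sqrt\theta$ is absorbed in the constant.

The harder of A and B gives the first claim. The harder of C and B gives the affine claim. ∎

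**Remark 5.** Algorithm 1 is zero-respecting on both affine instances. In C, the matrix $M$ is a multiple of the identity. In B, it couples only the endpoints of links owned by worker 1.

**Remark 6.** In Instance B, replace $\sqrt{\omega_{k,i}}$ by $\omega_{k,i}$ and take $n=\lfloor\sqrt{\kappa/41}\rfloor$. Then $\max_y\frac1K\sum_kF_k$ has the form (B.1). The same proof gives the expected baseline $\Omega(R\sqrt\kappa L\Delta/\epsilon^2)$ for (1.1) without (1.2). So the hypothesis (1.2) cannot be dropped from Corollary 1.
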